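# The Cost of Estimating the Optimal Influence: Lower Bounds and a Threshold for Reverse Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence maximization seeks $k$ seeds in an $n$-node social network whose expected influence attains the maximum value $OPT$. The *IMM* algorithm of Tang, Shi, and Xiao begins by estimating $OPT$ within a constant factor. For this single number it spends $O(k\log(n/k)\cdot n/OPT)$ reverse reachable (RR) sets, the same order as for selecting the seeds.

This paper asks when that cost is necessary for algorithms that see the network only through RR sets. For every constant ratio, we show that it is optimal whenever $n/k$ exceeds a certain power of $\log n$. For every ratio above $1-1/e$, it is optimal as soon as $n/k$ exceeds a constant. Both lower bounds are unconditional, hold under the independent cascade model, and allow adaptively chosen roots. In contrast, for every ratio below $1-1/e$, if $n/k$ is at most a sufficiently small power of $\log n$, we estimate $OPT$ from $o(k)$ RR sets, too few in general to find good seeds.

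**Keywords:** Influence maximization; sampling; lower bounds

## 1. INTRODUCTION

In *influence maximization* [11], one chooses $k$ nodes of a social network so that a cascade started from them reaches as many nodes as possible in expectation. The fastest methods with guarantees follow Borgs et al. [4]: they sample RR sets and solve a coverage problem on the sample. The required sample size is inversely proportional to the unknown optimum $OPT$, so these methods need a lower estimate of it.

The estimate in *TIM* [20] can be too small by a factor of $n/k$. The central improvement in *IMM* [19] is an estimate whose ratio approaches $1-1/e$. *IMM* obtains it by computing a good seed set, however, and so pays for a union bound over all $\binom nk$ candidates. It is not evident that this is necessary. Values are often cheaper to estimate than solutions are to find [12, 21]. Moreover, the obvious hard instance, which plants $k$ influential nodes among weaker ones, loses its force as $k$ grows: the planted nodes disturb the histogram of node frequencies long before they can be identified.

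**Contributions.** We show that the cost paid by *IMM* is necessary for all but nearly linear $k$, and that the exception is real. An estimate $LB$ has *ratio* $\alpha$ if $\alpha\cdot OPT\le LB\le OPT$. For algorithms that access the network only through RR sets, our results are as follows.

1. For $C\ge2$, ratio $1/C$ requires $\Omega\big(\frac{k\log(n/k)}{\log C}\cdot\frac n{OPT}\big)$ RR sets, provided that $\log(n/k)\ge A\log C\cdot\log(C\log n)$ for an absolute constant $A$. This is tight. For constant $C$, the condition is $k\le n/\mathrm{polylog}\,n$. (Section 3.3)
2. Every fixed ratio above $1-1/e$ requires $\Omega(k\log(n/k)\cdot n/OPT)$ RR sets once $n/k$ exceeds a constant. This is also tight. (Section 3.4)
3. For every $\varepsilon>0$ there is a constant $a$ such that ratio $1-1/e-\varepsilon$ is achievable with $O_\varepsilon((n/k)^a\,k/\log n)=o(k)$ RR sets, provided that $n/k\le(\log n)^{1/(2a)}$. (Section 4)

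Thus, for ratios below $1-1/e$, the union bound becomes unavoidable at $n/k=(\log n)^{\Theta(1)}$. We do not determine the exponent. When $n/k$ grows more slowly than every power of $\log n$, the ratio $1-1/e$ is a barrier for *sample size*, even with unlimited computation.

## 2. PRELIMINARIES

This section defines the estimation problem and recalls the upper bound against which we compare. Logarithms are natural. We assume $n\ge3$ and $k\le n/2$, so that $\log\binom nk=\Theta(k\log(n/k))$.

### 2.1 Problem Definition

In the *independent cascade (IC)* model, each directed edge is live independently with a given probability. The influence $I(S)$ is the number of nodes reachable from $S$ along live edges, including $S$ itself. We write $OPT=\max_{|S|=k}\mathbb E[I(S)]\ge k$.

An *RR set* with root $v$ consists of the nodes that reach $v$ in a fresh draw of the live edges. A set $S$ *covers* $R$ if $S\cap R\ne\emptyset$. For a uniformly random root, this has probability $\mathbb E[I(S)]/n$ [4]. Our upper bounds use only this identity and $OPT\ge k$. They therefore apply to the triggering model, and to every model with reverse influence sets in the sense of [19].

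DEFINITION 1 (ESTIMATOR). *An $\alpha$-estimator is given the node set and $k$, and may request RR sets with adaptively chosen roots. On every IC network, it must output $LB\in[\alpha\cdot OPT,\,OPT]$ with probability at least $2/3$. Its computation is unrestricted.*

### 2.2 Revisiting *IMM*

The sampling phase of *IMM* tries the guesses $x=n/2,n/4,\dots$ for $OPT$. For each guess, it runs the greedy algorithm on $\lambda'/x$ RR sets, and it stops when the resulting coverage confirms the guess. For fixed accuracy and confidence parameters, $\lambda'=\Theta(n\log\binom nk)$.

The same union bound, combined with exhaustive search and a stopping rule in the style of [6], handles every ratio. We record this standard fact for comparison.

LEMMA 1. *For every $\alpha\in(0,1)$, some $\alpha$-estimator requests at most $h\cdot n/OPT$ RR sets in expectation, where $h=O_\alpha(\log\binom nk)$. For $\alpha=1/C\le1/2$, one can take $h=O(1+\log\binom nk/\log C)$.* □

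All proofs appear in the appendix.

## 3. LOWER BOUNDS

This section builds pairs of random networks whose optima are far apart but whose RR sets look alike.

### 3.1 A Testing View of RR Sets

Let $L=\lfloor n/(2k)\rfloor$. We designate $k$ groups of $L$ nodes as *sources*, and call the other $n-kL\ge n/2$ nodes *targets*. A *hidden set* $H$ contains one uniformly random source from each group.

A *row model* specifies, for each $H$, a distribution over sets of sources, which we call *rows*. Given a scale $M\le n/2$, the model generates a network as follows.

1. Draw $H$.
2. Mark each target independently with probability $M/(n-kL)$.
3. For each marked target, draw an independent row, and add an edge of probability 1 from every source in the row to that target.

An RR set reveals at most one row, which leads to the following reduction.

LEMMA 2. *Let $Y>0$ and $M'\ge M/4$. Suppose that two row models satisfy the following conditions:*

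- *Model 0 gives $OPT<\alpha M'$ with probability at least $0.99$.*
- *Model 1 gives $M'\le OPT\le3M$ with probability at least $0.99$.*
- *The joint laws of $\lfloor Y\rfloor$ rows, averaged over $H$, are within total variation distance $0.01$.*

*Then every $\alpha$-estimator requests at least $Yn/(3200\,OPT)$ RR sets in expectation on some network with $M'\le OPT\le 3M$.* □

### 3.2 Hiding the Overlap

For large $k$, we do not try to conceal that influential nodes exist. Both models contain them, with the same expected individual influence. We conceal whether their audiences *overlap*.

Each row receives a random *intensity* $\mu$, which controls how many hidden nodes it contains. In Model 1 the intensity is usually 1, so $H$ reaches a constant fraction of the marked targets. In Model 0 it is usually 0 and occasionally large, so the hidden nodes crowd onto a few targets. The next lemma gives these two distributions many equal moments.

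LEMMA 3. *There is an absolute constant $K\ge1$ such that, for every $g\ge2$ and integer $s\ge2$, there are distributions $\nu_0,\nu_1$ on $[0,Kgs^2]$ whose first $s$ moments agree and which satisfy*
$$\nu_b(\{b\})\ge1-1/g,\qquad \mathbb E_{\nu_b}[\mu]\le K,\qquad \mathbb E_{\nu_b}[\mu^2]\le Kg\qquad(b=0,1).\quad\square$$

**Parametrization.** Given $C\ge2$, set
$$g=50C,\qquad s=\lceil\log n\rceil,\qquad \Gamma=Kgs^2.$$
If $k\ge\Gamma^5$, take $\nu_0,\nu_1$ from Lemma 3. Otherwise, let $\nu_b$ be the point mass at $b$. To draw a row in Model $b$, sample $\mu\sim\nu_b$ and include each source $v$ independently with probability
$$\frac{1/g+\mu\cdot\mathbf 1[v\in H]}{2k}.$$
This is at most 1, since $\mu\le k$ in both cases. For a sufficiently large absolute constant $A$, we assume
$$\log(n/k)\ge A\log C\cdot\log(C\log n),\qquad 50Ck\log(n/k)\le M\le n/2. \tag{1}$$
The first condition ensures that the range for $M$ is nonempty.

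LEMMA 4. *Under (1), Model 0 gives $OPT\le M/(5C)$, and Model 1 gives $M/4\le OPT\le3M$, each with probability at least $0.99$.* □

Both models may be easy to distinguish from a model with no hidden nodes, so we compare them with each other, one row at a time. The other rows say little about $H$: two independent draws of $H$ from its posterior agree in only a small fraction $\rho$ of the groups. Matching $s$ moments then makes the effect of switching one row decay like a power $\rho^{\Omega(s)}$.

LEMMA 5. *Under (1), there is $Y=\Omega(k\log(n/k)/\log C)$ for which the laws of $\lfloor Y\rfloor$ rows in the two models are within total variation distance $0.01$.* □

### 3.3 Putting It Together

Lemmas 2, 4, and 5, with $M'=M/4$, give our main lower bound.

THEOREM 1. *Let $C\ge2$, $n$, $k$, and $M$ satisfy (1). For every $(1/C)$-estimator, there is an IC network with $M/4\le OPT\le3M$ on which its expected number of RR sets is*
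$$\Omega\left(\frac{k\log(n/k)}{\log C}\cdot\frac n{OPT}\right).$$
*The implied constant is absolute.* □

**Comparison with *IMM*.** Lemma 1 matches Theorem 1 throughout its range. In particular, for fixed accuracy and confidence parameters and $k\le n/\mathrm{polylog}\,n$, the sampling phase of *IMM* is optimal up to a constant factor. A much cruder estimate saves little. For $k\le n^{0.99}$ and a small constant $c>0$, even an estimate within a factor $e^{c\sqrt{\log n}}$ needs $\Omega(k\sqrt{\log n}\cdot n/OPT)$ RR sets.

### 3.4 Ratios above $1-1/e$

For more accurate estimates, the polylogarithmic condition disappears. Here we compare uniformly random rows with rows that meet $H$ exactly once.

THEOREM 2. *For every $\alpha\in(1-1/e,1)$ there is a constant $A_\alpha$ with the following property. If $A_\alpha k\log(n/k)\le M\le n/2$, then every $\alpha$-estimator requests $\Omega(k\log(n/k)\cdot n/OPT)$ RR sets in expectation on some IC network with $M/4\le OPT\le3M$.* □

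## 4. A SMALLER SAMPLE FOR LARGE BUDGETS

This section shows that Theorem 1 needs a polylogarithmic condition, and that the constant $1-1/e$ in Theorem 2 cannot be lowered. The algorithm has two parts.

1. **Local evaluation.** We express an estimate of $OPT$ through experiments that each inspect only $\mathrm{poly}(n/k)$ RR sets.
2. **Extrapolation.** We recover the acceptance probabilities of these experiments from a sample too small to run them.

### 4.1 Local Evaluation

Fix $\varepsilon\le1/16$. Let $\Lambda=\max\{n/k,\Lambda_0\}$, where $\Lambda_0$ is a sufficiently large constant depending on $\varepsilon$. Let $\mathcal D$ be a distribution on node sets of size at most $\Lambda^2$. Write $opt$ for the largest probability with which $k$ nodes cover $R\sim\mathcal D$, and put $p_v=\Pr[v\in R]$.

A *batch at $v$ of rate $\sigma$* consists of $\mathrm{Poisson}(\sigma p_v)$ independent draws from $\mathcal D$ conditioned on containing $v$.

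**Parametrization.** Fix a guess $y\in[\varepsilon/\Lambda,1]$, and set $\delta=\Lambda^{-3}$ and $d=4/\varepsilon^3$. Let $P$ and $T_0$ be the least integers with
$$(1-\varepsilon)^P\le\varepsilon,\qquad \delta(1+\varepsilon/2)^{T_0-1}\ge\log(1/\varepsilon).$$
There are $T=PT_0=O_\varepsilon(\log\Lambda)$ rounds, and we take $\Lambda_0$ large enough that $T\le\varepsilon\Lambda$. Round $j\in\{0,\dots,T-1\}$ belongs to phase $\pi=\lfloor j/T_0\rfloor+1$ and has threshold $\tau_j=(1-\varepsilon)^\pi y/k$.

**Algorithm 1: LocalGreedy.** Every call below uses fresh randomness.

- **Free**$(R,j)$. Run Hit$(R,0),\dots,$ Hit$(R,j-1)$ in order. Return false at the first success, and true if there is none.
- **Hit**$(R,j)$. For each $v\in R$ and $0\le h\le j$, create $\mathrm{Poisson}(\delta(1+\varepsilon)^{j-h})$ tokens. Each such token runs Test$(v,h+1),\dots,$ Test$(v,j)$ until one fails. Succeed if some token never fails.
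- **Test**$(v,j)$, for $j\ge1$.
  1. For $i=0,\dots,j-1$ in order, draw a batch at $v$ of rate $\sigma_i=(\varepsilon k/y)\,6^{i-j}$. If Free$(R,i)$ is true for some $R$ in the batch, stop and pass.
  2. Draw a batch at $v$ of rate $\sigma_j=d/\tau_j$. Pass if and only if Free$(R,j)$ is true for at least $(1-\varepsilon)d$ of its sets.

Step 2 checks whether $v$ still has a large marginal gain. Step 1 lets $v$ pass early when that check would be expensive.

Let $b_j(v)$ be the probability that Test$(v,j)$ passes. The number of surviving tokens at $v$ in Hit$(R,j)$ is Poisson with mean $x_j(v)$, where
$$x_0(v)=\delta,\qquad x_j(v)=\delta+(1+\varepsilon)\,b_j(v)\,x_{j-1}(v). \tag{2}$$
We regard $x_j$ as the fractional seeds bought in round $j$. Define
$$z_j(R)=\sum_{v\in R}x_j(v),\qquad Z_j=\sum_{h<j}z_h,\qquad c_j=\mathbb E\big[1-e^{-Z_j(R)}\big].$$
Then $c_j$ is the probability that Free$(R,j)$ returns false for $R\sim\mathcal D$. Our estimate is
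$$U(y)=\min_{0\le\pi\le P}\big\{c_{\pi T_0}+(1-\varepsilon)^\pi y\big\}.$$

LEMMA 6. *We have $U(y)\ge\min\{y,(1-\varepsilon)\,opt\}$ and $opt\ge(1-1/e)\,U(y)-21\varepsilon y$.* □

A *probe at $v$ of rate $\sigma$* returns nothing with probability $e^{-\sigma p_v}$. Otherwise, it returns one draw from $\mathcal D$ conditioned on containing $v$.

LEMMA 7. *Let $\eta=\varepsilon/\Lambda$. For each $j\le T$, some procedure receives $R\sim\mathcal D$, makes at most $B=\Lambda^{O_\varepsilon(1)}$ probes, and accepts with probability within $\eta$ of $c_j$. Every probe has rate at most $\Lambda^2n$, and is made at a node of $R$ or of a previously returned set.* □

### 4.2 Extrapolation

Answering a probe of rate $\sigma$ directly takes about $\sigma$ samples. With fewer samples, we follow both possible answers and combine them with signed weights. The weights are those of the smoothed Good–Toulmin estimator of Orlitsky, Suresh, and Wu.

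LEMMA 8 ([15]). *For $t>0$ and $\eta'\in(0,1)$, there is a function $\psi$ with $\psi(0)=1$ and $|\psi|\le(1/\eta')^t$ such that, for every $x\ge0$ and $J\sim\mathrm{Poisson}(x)$,*
$$\big|\mathbb E[\psi(J)]-e^{-tx}\big|\le\eta'.\qquad\square$$

Draw independent pools $0,\dots,B$, each containing $\mathrm{Poisson}(\theta_0)$ samples of $\mathcal D$ in random order. For each set in pool 0, fix fresh coins for the procedure of Lemma 7, and define a value on its states as follows.

A final state has value 1 if it accepts, and 0 otherwise. Suppose that state $\omega$ is about to make its $i$-th probe, at $v$ with rate $\sigma$. Let $J$ count the sets in pool $i$ that contain $v$, and let $R^*$ be the first of them. Using Lemma 8 with $t=\sigma/\theta_0$ and $\eta'=\eta/(2B)$, set
$$\mathrm{Val}(\omega)=\psi(J)\,\mathrm{Val}(\omega,\text{nothing})+(1-\psi(J))\,\mathrm{Val}(\omega,R^*). \tag{3}$$
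The second term is absent when $J=0$. Let $\hat c_j$ be the sum of the initial values over pool 0, divided by $\theta_0$.

### 4.3 Putting It Together

The full algorithm first sets aside RR sets that are large or contain a very frequent node, since $2\varepsilon k$ seeds cover almost all of them. It then estimates $U(y)$ on the remaining sets, for geometrically spaced guesses $y$.

THEOREM 3. *For every $\varepsilon>0$ there is a constant $a$ such that the following holds for all sufficiently large $n$ and all $k$ with $n/k\le(\log n)^{1/(2a)}$. Some algorithm outputs $LB\in[(1-1/e-\varepsilon)OPT,\,OPT]$ with probability at least $1-n^{-1/2}$, using*
$$O_\varepsilon\!\left(\Big(\frac nk\Big)^{a}\frac k{\log n}\right)=O_\varepsilon\!\left(\frac{k}{\sqrt{\log n}}\right)$$
*RR sets with uniform roots in expectation. Beyond reading these sets, it performs $n^{1+o(1)}$ expected arithmetic operations.* □

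**Remark.** So few RR sets do not suffice to select seeds. Consider $k$ disjoint out-stars of $n/k$ nodes each, with edge probabilities 1 and random node labels, so that $OPT=n$. After $\theta\le n/4$ requests, at most $\theta$ centers have been seen, and an unseen node has expected influence at most 3. Any selected set therefore has expected approximation ratio at most $\theta/k+3k/n$.

## 5. RELATED WORK

*TIM* [20] and *IMM* [19] supply the estimators that motivate this paper. Chen [5] identifies and repairs a gap in *IMM*'s reuse of samples for node selection. Seddighin [17] and Zhang [26] remove the factor $k$ from the running time of influence maximization by truncating reverse searches. Zhang sets the sample size with a statistic that need not approximate $OPT$. The lower bounds in [4, 17] concern the cost of finding seeds, and Sadeh et al. [16] bound the number of forward simulations. We know of no earlier tight bound for estimating $OPT$ from RR sets.

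For small $k$, our first construction is a sparse detection problem of the kind studied by Donoho and Jin [8]. Moment matching is standard in support size estimation [21, 22], where it is applied to element frequencies. We apply it to overlaps within a hidden set. The link between matched moments and high powers of an overlap appears in statistical query lower bounds [7], and comparing two posterior draws is common in the statistical physics of inference [25]. Lemma 3 adapts Špalek's dual polynomial for OR [18], with two extra points that lighten its tail.

Theorem 2 uses the second moment method for planted problems (see, e.g., [2]) on a random analogue of Feige's coverage gap [9]. Together with Theorem 3, it parallels Yoshida's threshold for bounded-degree constraint satisfaction in a query model [23].

Algorithm 1 combines multiplicative growth [24], decreasing thresholds [1], and the usual greedy upper bound on the optimum [14]. Its recursion, with fresh samples and early termination, is inspired by the matching size estimator of Kapralov et al. [10]. In our setting both the sizes of sets and the frequencies of nodes vary, so early termination is needed on both sides.

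## 6. CONCLUSION

Among algorithms that rely on RR sets, the sampling phase of *IMM* is optimal up to a constant factor, for fixed accuracy and confidence parameters, unless $n/k$ is at most polylogarithmic. When $n/k$ is at most a small power of $\log n$, every ratio below $1-1/e$ is attainable with $o(k)$ RR sets. The exponent in Theorem 3 is large, and we do not propose that algorithm for practical use. The exact power of $\log n$ at the transition remains open, as do lower bounds for the linear threshold model and for algorithms that read the network directly.

## APPENDIX

**Proof of Lemma 1.** Put $\beta=\sqrt\alpha$, $p=OPT/n$, and
$$h=\left\lceil\max\left\{\frac{\log(6\binom nk)}{\beta-1-\log\beta},\ \frac6{(1/\beta-1)^2}\right\}\right\rceil.$$
Draw RR sets with uniform roots until some $k$-set covers $h$ of them. If this takes $\theta$ draws, output $LB=\beta hn/\theta$.

The time $\theta$ is at most the corresponding waiting time for an optimal set, which has mean $h/p$ and variance at most $h/p^2$. By Chebyshev's inequality, $\Pr[LB<\alpha\, OPT]=\Pr[\theta>h/(\beta p)]\le1/6$.

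If $LB>OPT$, then some $k$-set covers $h$ of the first $\lfloor\beta h/p\rfloor$ draws. By the Chernoff and union bounds, this has probability at most $\binom nk(\beta e^{1-\beta})^h\le1/6$. Finally, $\beta-1-\log\beta=\Theta(\log C)$ when $\alpha=1/C\le1/2$. □

**Proof of Lemma 2.** Let $p=M/(n-kL)\le2M/n$. Suppose that the estimator makes at most $Y/(400p)$ expected requests on every network with $M'\le OPT\le3M$. Let $E$ be the event that it halts after visiting at most $Y$ distinct marked targets and outputs $LB\ge\alpha M'$.

On each such network, it makes more than $Y/(20p)$ requests with probability at most $0.05$. Each newly visited target is marked with probability $p$, independently of the past. So the first $\lfloor Y/(20p)\rfloor$ requests visit more than $Y$ marked targets with probability at most $0.05$. In Model 1, therefore, $\Pr[E]\ge2/3-0.01-0.1>0.55$.

The event $E$ can be simulated from $\lfloor Y\rfloor$ rows and independent coins, by assigning rows to marked targets when they are first visited. Hence $\Pr[E]>0.54$ in Model 0. But correctness in Model 0 gives $\Pr[E]\le1/3+0.01$, a contradiction.

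Thus some network in the stated range requires more than $Y/(400p)\ge Yn/(800M)\ge Yn/(3200\,OPT)$ expected requests. □

**Proof of Lemma 3.** Let $D=1500g$ and $\mathcal Y=\{2,3\}\cup\{1^2,2^2,\dots,s^2\}$. Define
$$f(x)=x(x-1)\prod_{y\in\mathcal Y}\Big(1-\frac x{Dy}\Big),$$
and give each root $x$ the signed weight $w(x)=1/f'(x)$. There are $s+4$ simple roots, so Lagrange interpolation gives $\sum_xw(x)x^j=0$ for $0\le j\le s$. Moreover, $w(0)=-1$, $w(1)\ge1$, and
$$|w(Dy)|=\frac1{(Dy-1)\,\Pi_y},\qquad\text{where }\ \Pi_y=\prod_{y'\in\mathcal Y\setminus\{y\}}|1-y/y'|.$$

We claim that $\Pi_y\ge y^2/300$. For $y=j^2$, the other squares contribute $\frac{(s-j)!\,(s+j)!}{2(s!)^2}\ge\frac12$, and the points 2 and 3 contribute at least $y^2/48$. For $y\in\{2,3\}$, we have $\prod_{i=2}^s(1-y/i^2)\ge\frac14\prod_{i\ge3}(1-4/i^2)=\frac1{24}$. This gives $\Pi_2\ge1/72$ and $\Pi_3\ge1/24$, which proves the claim.

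Thus $|w(Dy)|\le600/(Dy^3)$. Since $\sum_{y\in\mathcal Y}1/y<2.5$,
$$\sum_{y\in\mathcal Y}|w(Dy)|\,(Dy)^i\le1500\,D^{i-1}\qquad(i=0,1,2). \tag{4}$$
The negative and positive parts of $w$ have the same mass, which lies in $[1,1+1/g]$ by (4). Normalize them to obtain $\nu_0$ and $\nu_1$, respectively. Their first $s$ moments agree, their supports lie in $[0,Ds^2]$, and $\nu_b(\{b\})\ge1-1/g$. By (4), their means are at most $1501$ and their second moments are at most $1+1500D$. □

**Proof of Lemma 4.** Condition on $H$, so that the targets are independent. In Model 1, $H$ covers a row with probability at least $(1-1/g)(1-e^{-1/2})>1/3$. By (1), $M$ exceeds a large constant. The Chernoff bound then shows that, with probability at least $0.99$, $H$ reaches at least $M/4$ targets and at most $2M$ targets are marked. In that case $M/4\le OPT\le 2M+k\le3M$.

In Model 0, a fixed set of $k$ sources covers a row with probability at most $\Pr[\mu>0]+1/(2g)\le1.5/g$. The value $9M/g$ is thus at least six times the expected number of targets it reaches, and is exceeded with probability at most $2^{-9M/g}\le(n/k)^{-6k}$. A union bound over at most $(en/k)^k$ sets gives $OPT\le k+9M/g\le10M/g=M/(5C)$ with probability at least $0.99$. □

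**Proof of Lemma 5.** Let $\gamma=1/\log g<1$. Hölder's inequality and $g^\gamma=e$ give, for either model,
$$\mathbb E(1+\mu)^{1+\gamma}\le\big(\mathbb E(1+\mu)\big)^{1-\gamma}\big(\mathbb E(1+\mu)^2\big)^\gamma\le K_1-1,$$
where $K_1\ge4$ is an absolute constant. Set
$$Y=\frac{k\gamma\log L}{eK_1}=\Omega\Big(\frac{k\log(n/k)}{\log C}\Big).$$
We have $\log g=O(\log C)$ and $\log\Gamma=O(\log(C\log n))$. For large $A$, condition (1) therefore ensures
$$L^\gamma\ge\Gamma^{80},\qquad k\le Y\le\min\{n,k\Gamma\}.$$

We switch the intensity distributions of the rows from $\nu_0$ to $\nu_1$, one row at a time. Fix one switch, and let $\mathcal F$ consist of all the *other* rows together with their intensities. The law of $(H,\mathcal F)$ is the same before and after the switch. The distance caused by the switch is therefore at most $\mathbb E[d_{\mathcal F}]$, where $d_{\mathcal F}$ is the total variation distance between the two conditional laws of the switched row.

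Call the other intensities *good* if $\sum_i(1+\mu_i)^{1+\gamma}\le K_1Y$. They are always good when $k<\Gamma^5$. Otherwise, each term lies in $[0,4\Gamma^2]$, and Hoeffding's inequality bounds the failure probability by $e^{-Y/(8\Gamma^4)}\le e^{-\Gamma/8}\le n^{-3}$. Fix good intensities. The rest of the proof has three steps.

*Step 1: posterior draws rarely agree.* Let $H',H''$ be independent draws from the posterior of $H$ given $\mathcal F$. With the intensities fixed, the groups are independent and identically distributed. Hence $X=|H'\cap H''|$, averaged over the other rows, is $\mathrm{Binomial}(k,\rho)$ for some $\rho$.

Let $\mathbb P_*$ include every source in every row independently with probability $p_0=1/(2gk)$. Fix a group. For a source $v$ in it, let $\ell_v$ be the likelihood ratio of its observed memberships when $v\in H$, relative to $\mathbb P_*$. The data of the group have density $\frac1L\sum_v\ell_v$, and the posterior is proportional to $\ell_v$. Therefore
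$$\rho=\frac1L\,\mathbb E_*\frac{\sum_v\ell_v^2}{\sum_v\ell_v}\le\frac1L\,\mathbb E_*\max_v\ell_v\le\big(L^{-\gamma}\,\mathbb E_*\ell_v^{1+\gamma}\big)^{1/(1+\gamma)}.$$
Write $q_i=(1/g+\mu_i)/(2k)$. Then $p_0\le q_i\le(1+\mu_i)/(2k)$ and $q_i/p_0\le g(1+\mu_i)$, so
$$\mathbb E_*\ell_v^{1+\gamma}\le\prod_i\big(1+q_i(q_i/p_0)^\gamma\big)\le\exp\Big(\frac{eK_1Y}{2k}\Big)=L^{\gamma/2}.$$
It follows that $\rho\le L^{-\gamma/4}\le\Gamma^{-20}$.

*Step 2: one switch has little effect.* Let $\xi$ be the indicator vector of the switched row. Given $H$ and $\mu$, its density relative to $\mathbb P_*$ is
$$\phi_{H,\mu}(\xi)=\prod_{v\in H}\Big(1+\frac\mu{2k}\cdot\frac{\xi_v-p_0}{p_0(1-p_0)}\Big).$$
Consequently,
$$\mathbb E_*[\phi_{H',\mu'}\,\phi_{H'',\mu''}]=(1+\beta\mu'\mu'')^X,\qquad\text{where }\ \beta=\frac1{4k^2p_0(1-p_0)}\le\frac gk.$$
Let $\Delta_j$ be the difference between the $j$-th moments of $\nu_1$ and $\nu_0$, so that $|\Delta_j|\le\Gamma^j$. We have $\Delta_j=0$ for $j\le s'$, where $s'=s$ if $k\ge\Gamma^5$, and $s'=0$ otherwise.

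Bound the $L^1(\mathbb P_*)$ distance between the two conditional densities by their $L^2(\mathbb P_*)$ distance, and expand the square. Since $\mathbb E\binom Xj\le(k\rho)^j$ and $g\le\Gamma$, this gives
$$4\,\mathbb E[d_{\mathcal F}^2]\le\sum_{j>s'}\mathbb E\binom Xj\beta^j\Delta_j^2\le\sum_{j>s'}(g\Gamma^2\rho)^j\le2\,\Gamma^{-17(s'+1)}.$$
Thus $\mathbb E[d_{\mathcal F}]\le\Gamma^{-8(s'+1)}$ for good intensities.

*Step 3: summing the switches.* If $k<\Gamma^5$, the total distance is at most $Y\Gamma^{-8}\le\Gamma^{-2}$. Otherwise, it is at most $n(n^{-3}+\Gamma^{-8s})\le2n^{-2}$. Both bounds are below $0.01$. □

**Proof of Theorem 2.** Choose $\varepsilon>0$ with $1-1/e+3\varepsilon<\alpha(1-\varepsilon)$. For large $A_\alpha$, the hypothesis forces both $L$ and $M$ to be large. In Model 0, a row is given by a sequence of $L$ independent uniform sources. In Model 1, this sequence is conditioned on having exactly one entry in $H$.

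In Model 1, $H$ reaches every marked target, so $(1-\varepsilon)M\le OPT\le3M$ with probability at least $0.99$. In Model 0, any $k$ sources cover a row with probability $1-(1-1/L)^L\le1-1/e+\varepsilon$. They reach more than $(1-1/e+2\varepsilon)M$ targets with probability at most $e^{-\varepsilon^2M/3}$. For large $A_\alpha$, a union bound gives $OPT\le(1-1/e+3\varepsilon)M$ with probability at least $0.99$.

It remains to compare the sequences. The likelihood ratio $\phi_H$ of one sequence is a function of the $L$ bits that record which entries lie in $H$. In Model 0, these bits are independent with mean $1/L$. Expand $\phi_H$ in the corresponding orthonormal product basis. The constant coefficient is 1. The linear coefficients vanish, because each bit also has mean $1/L$ in Model 1. The squared coefficients sum to $(1-1/L)^{-(L-1)}\le e$.

For independent hidden sets $H,H'$, put $W=|H\cap H'|/k-1/L$. Corresponding bits have correlation $\varrho=W/(1-1/L)$, so
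$$0\le\mathbb E_0[\phi_H\phi_{H'}]=\sum_S\hat\phi(S)^2\varrho^{|S|}\le1+2\varrho^2\le e^{8W^2}.$$
The $\chi^2$ divergence between the laws of $\lfloor Y\rfloor$ sequences is therefore at most $\mathbb E[e^{8YW^2}]-1$.

The Kearns–Saul inequality (see [3]) states that a Bernoulli variable $\xi$ with mean $p<1/2$ satisfies, for all real $t$,
$$\mathbb E\, e^{t(\xi-p)}\le\exp\Big(\frac{(1-2p)t^2}{4\log((1-p)/p)}\Big).$$
Since $|H\cap H'|\sim\mathrm{Binomial}(k,1/L)$, we get $\mathbb Ee^{tW}\le\exp\big(t^2/(4k\log(L-1))\big)$. Averaging over a centered Gaussian $t$ of variance $16Y$ yields
$$\mathbb E[e^{8YW^2}]\le\Big(1-\frac{8Y}{k\log(L-1)}\Big)^{-1/2}.$$
For $Y=10^{-5}k\log(L-1)$, the total variation distance is at most $\frac12\sqrt{\chi^2}<0.01$. Lemma 2 with $M'=(1-\varepsilon)M$ completes the proof. □

**Proof of Lemma 6.** Define the residual gain $r_j(v)=\mathbb E[\mathbf 1[v\in R]\,e^{-Z_j(R)}]$, which is nonincreasing in $j$. In a batch at $v$ of rate $\sigma$, the number of sets for which Free$(R,i)$ is true is $\mathrm{Poisson}(\sigma r_i(v))$. Chebyshev's inequality and $d=4/\varepsilon^3$ give
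$$b_j(v)\ge1-\varepsilon/4\qquad\text{if }r_j(v)\ge\tau_j, \tag{5}$$
$$b_j(v)\le\frac\varepsilon4+\frac{\varepsilon k}y\sum_{i<j}6^{i-j}r_i(v)\qquad\text{if }r_j(v)<(1-2\varepsilon)\tau_j. \tag{6}$$

*First inequality.* The term $\pi=0$ in $U(y)$ equals $y$. For $\pi\ge1$, let $t=\pi T_0$ and $\tau=(1-\varepsilon)^\pi y/k$. If $r_t(v)\ge\tau$, then (2) and (5) show that $x_j(v)$ grows by a factor of at least $1+\varepsilon/2$ between consecutive rounds of phase $\pi$. Thus $x_{t-1}(v)\ge\log(1/\varepsilon)$, and $e^{-Z_t(R)}\le\varepsilon$ for every $R\ni v$.

For each $R$ covered by an optimal set, write $1=(1-e^{-Z_t(R)})+e^{-Z_t(R)}$ and take expectations. In the second term, sets containing an optimal node with $r_t(v)\ge\tau$ contribute at most $\varepsilon\cdot opt$, and the others contribute at most $k\tau$. Hence $opt\le c_t+\varepsilon\cdot opt+k\tau$, as required.

*Second inequality.* Write $|x_j|=\sum_vx_j(v)$ and $W_j=\sum_{h<j}|x_h|$. Summing $x_j-x_{j-1}\le\delta+\varepsilon x_{j-1}$, and using $T\delta\Lambda^2\le\varepsilon$ and $T\delta n\le\varepsilon k$, gives
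$$z_j\le\varepsilon(1+Z_j),\qquad|x_j|\le\varepsilon(k+W_j). \tag{7}$$
For $t\in[Z_j,Z_{j+1}]$, (7) implies $Z_j\ge(2t-1)/3$. Hence $(1+Z_j)e^{-Z_j}\le2e^{-Z_j/2}\le3e^{-t/3}$. Integrating over $t$ and taking expectations, we obtain, for every $J\le T$,
$$\sum_{j<J}\mathbb E\big[z_j(1+Z_j)e^{-Z_j}\big]\le9c_J. \tag{8}$$

Let $J\le T$ be the largest index with $W_J\le k$. Make $k$ independent draws, each choosing $v$ with probability $\sum_{j<J}x_j(v)/k$ and nothing otherwise. The chosen nodes cover $R$ with probability at least $1-e^{-Z_J(R)}$, so $opt\ge c_J$.

Write $U=U(y)\le y$. We are done if $c_J\ge U$. We are also done if $J=T$, since $U\le c_T+\varepsilon y$. Assume therefore that $c_J<U$ and $J<T$. Then (7) gives $W_J\ge(1-2\varepsilon)k$.

Put $u_j=\sum_vx_j(v)r_j(v)=\mathbb E[z_je^{-Z_j}]$. Let $f_j$ be the weight that $x_j$ places on nodes with $r_j(v)\ge(1-2\varepsilon)\tau_j$. Equation (2) implies $x_j\le3x_{j-1}$, and so $(1+\varepsilon)x_{j-1}\le3^{j-i}x_i$ for $i<j$. By (2), (6), and (8),
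$$\sum_{j<J}(|x_j|-f_j)\le T\delta n+\varepsilon W_J+\frac{\varepsilon k}y\sum_{i<j<J}2^{i-j}u_i\le11\varepsilon k.$$
Thus $\sum_{j<J}f_j\ge(1-13\varepsilon)k$.

Applying the definition of $U$ at the start of the phase containing $j$ gives $k\tau_j\ge(1-\varepsilon)(U-c_j)$. Hence $u_j\ge(1-3\varepsilon)f_j(U-c_j)/k$ for $j<J$. Also, $c_{j+1}-c_j\ge u_j-s_j$, where $s_j=\frac12\mathbb E[z_j^2e^{-Z_j}]$. Therefore
$$U-c_{j+1}\le e^{-(1-3\varepsilon)f_j/k}\,(U-c_j)+s_j.$$
By (7) and (8), $\sum_{j<J}s_j\le5\varepsilon y$. Iterating gives $U-c_J\le e^{16\varepsilon-1}U+5\varepsilon y\le U/e+21\varepsilon y$, which proves the claim. □

**Proof of Lemma 7.** We first count calls to Test. A call is *direct* if it is not nested inside a further call to Test.

For $1\le l\le h$, Hit$(R,h)$ makes $(1+\varepsilon)^{h-l+1}z_{l-1}(R)$ direct calls to Test$(\cdot,l)$ in expectation. Free reaches Hit$(R,h)$ with probability $e^{-Z_h}\le e^{-Z_{l-1}}e^{-z_{l-1}}$. Since $ze^{-z}\le1$, Free$(R,i)$ makes at most $2^{i-l+1}e^{-Z_{l-1}(R)}$ such calls in expectation, and none unless $l<i$.

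Within Test$(v,j)$, the rates satisfy $\sigma_i\le K_2\,6^{i-h}\sigma_h$ for $h<i\le j$, where $K_2=2d/\varepsilon^2$. Batch $i>l$ is reached only if batch $l-1$ has no free set, which has probability $e^{-\sigma_{l-1}r_{l-1}(v)}$. Its expected number of direct calls to Test$(\cdot,l)$ is thus at most
$$2^{i-l+1}\,\sigma_i\,r_{l-1}(v)\,e^{-\sigma_{l-1}r_{l-1}(v)}\le K_2\,12^{i-l+1}.$$
The sum over $i\le j$ is at most $K_3^{j-l}$, where $K_3=288K_2$.

Let $N_j$ be the maximum over $v$ of the expected total number of tests in a call to Test$(v,j)$. Then $N_j\le1+\sum_{l<j}K_3^{j-l}N_l$, and induction gives $N_j\le(3K_3)^j$. Since $T=O_\varepsilon(\log\Lambda)$, a call to Free makes $\Lambda^{O_\varepsilon(1)}$ tests in expectation.

Next we replace batches by probes. For batch 0, only its emptiness matters, so one probe simulates it exactly. Split every other batch into $Q$ batches of equal rate, and replace each part by a probe. The two executions can be coupled to agree unless some part contains at least two sets. The expected number of such parts in one test is at most
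$$\sum_{i=1}^je^{-\sigma_0p_v}\frac{(\sigma_ip_v)^2}{2Q}\le\frac{T\,K_2^2\,36^T}Q.$$
Some $Q=\Lambda^{O_\varepsilon(1)}$ therefore makes the total probability of disagreement at most $\eta/2$. The original execution has $\Lambda^{O_\varepsilon(1)}$ parts in expectation. By Markov's inequality, stopping after $B=\Lambda^{O_\varepsilon(1)}$ probes adds error at most $\eta/2$.

The procedure accepts when Free$(R,j)$ returns false. All rates are at most $K_2\varepsilon k/y\le K_2k\Lambda\le\Lambda^2n$ for large $\Lambda_0$, and tokens are placed only on nodes of sets already seen. □

**Proof of Lemma 8.** We include the argument for completeness. For $t\le2$, take $\psi(j)=(1-t)^j$, which has no bias. For $t>2$, let $N\sim\mathrm{Poisson}(\kappa)$ with $\kappa=\log(1/\eta')$, and take $\psi(j)=(1-t)^j\Pr[N\ge j]$. Then $|\psi(j)|\le\mathbb E(t-1)^N\le(1/\eta')^t$.

The function $F(z)=\sum_j(-z)^j\Pr[N\ge j]/j!$ satisfies $F(0)=1$ and
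$$F'(z)+F(z)=\eta'\sum_j\frac{(-\kappa z)^j}{(j!)^2}=\eta'\,\mathsf J_0(2\sqrt{\kappa z}).$$
The Bessel function $\mathsf J_0$ has absolute value at most 1 on the real line, so $|F(z)-e^{-z}|\le\eta'$ for $z\ge0$. The lemma follows from $\mathbb E[\psi(J)]=e^{-x}F((t-1)x)$. □

**Proof of Theorem 3.** We obtain ratio $1-1/e-54\varepsilon$, and the theorem follows by rescaling $\varepsilon$. Choose constants $a_1,a_2\ge0$ with
$$B\le\Lambda^{a_1},\qquad B\Lambda^2\log(1/\eta')\le\Lambda^{a_2}/20.$$
Put $a=a_1+a_2+1$ and $\theta_0=\lceil\Lambda^{a_2}n/\log n\rceil$. For large $n$, the hypothesis gives $\Lambda^a\le\sqrt{\log n}$. In particular, $B\le\sqrt{\log n}$ and $\theta_0\le n$.

*Preprocessing.* Draw $\theta_0$ RR sets, and keep those of size at most $\Lambda^2$. Let $V_h$ contain the nodes that appear in at least $\log^2n$ of them. Then $|V_h|\le k\Lambda^3/\log^2n\le\varepsilon k$.

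Define $\mathcal D$ by drawing an RR set and replacing it with $\emptyset$ if it is larger than $\Lambda^2$ or meets $V_h$. Let $w$ be the probability of replacement. By the Chernoff and union bounds, with probability $1-n^{-\omega(1)}$ every node satisfies $\theta_0p_v\le2\log^2n$ under $\mathcal D$. We condition on such a $V_h$.

Put $p^*=OPT/n\ge1/\Lambda$. Clearly $opt\le p^*\le w+opt$. For a converse, take the union of $V_h$, an optimal set for $\mathcal D$, and $\lfloor\varepsilon k\rfloor$ uniformly random nodes. This union has at most $(1+2\varepsilon)k$ nodes, and misses a set larger than $\Lambda^2$ with probability at most $e^{-\varepsilon\Lambda/2}\le\varepsilon$. Keeping $k$ of its nodes at random shows that
$$(1-3\varepsilon)(w+opt)\le p^*\le w+opt. \tag{9}$$

*Bias.* Fix the coins of the procedure. Let $\zeta_i$ be the largest difference between expected value and true acceptance probability, over states about to make probe $i$. In (3), $J\sim\mathrm{Poisson}(\theta_0p_v)$. Given any $J\ge1$, the set $R^*$ has law $\mathcal D$ conditioned on containing $v$, and later pools are independent of both. Lemma 8 gives $\zeta_i\le(1+2\eta')\zeta_{i+1}+\eta'$, with $\zeta_{B+1}=0$. Hence $|\mathbb E[\hat c_j]-c_j|\le2B\eta'=\eta$.

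*Variance.* By Lemma 8, every value in (3) has absolute value at most
$$3^B\exp\big(B\log(1/\eta')\,\Lambda^2n/\theta_0\big)\le3^Bn^{1/20}\le n^{0.1}.$$
Regard the pools as one Poisson process of total mass $(B+1)\theta_0$, with pool numbers, arrival times, and coins as marks. The Poincaré inequality [13, Chapter 18] states that a square-integrable function $F$ of a Poisson process $\mathcal P$ with mean measure $\lambda$ satisfies
$$\mathrm{Var}\,F\le\int\mathbb E\big[(F(\mathcal P+x)-F(\mathcal P))^2\big]\,\lambda(dx).$$

Join two sampled sets if they intersect, and let $\Delta$ be the largest number of sampled sets sharing a node. Adding one set affects only the values of sets within distance $B$ of it, and there are at most $(1+\Lambda^2\Delta)^B$ of these.

The variable $\Delta$ is the maximum of $n$ Poisson variables with means at most $\log^3n$. Its moment norms therefore satisfy $\|\Delta\|_{2B}\le\|\Delta\|_{\log n}=O(\log^3n)$. Hence $\mathbb E(1+\Lambda^2\Delta)^{2B}=(\log n)^{O(B)}=n^{o(1)}$, and
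$$\mathrm{Var}\,\hat c_j\le\frac{(B+1)\,\theta_0\cdot4n^{0.2+o(1)}}{\theta_0^2}\le n^{-0.8+o(1)}.$$

*Output.* Let $y$ range over the powers of two in $[\varepsilon/\Lambda,1]$, and define
$$\Phi=\max_y\big\{(1-1/e)(w+U(y))-21\varepsilon y\big\}.$$
Lemma 6 and (9) give $\Phi\le p^*/(1-3\varepsilon)$. The smallest guess with $y\ge opt$ satisfies $y\le2p^*$, so they also give $\Phi\ge(1-1/e-43\varepsilon)p^*$.

The quantity $\Phi$ involves $O_\varepsilon(\log\Lambda)$ of the numbers $c_j$, all of which we estimate from the same pools. We estimate $w$ from $\theta_0$ further RR sets. By Chebyshev's inequality and a union bound, with overall probability at least $1-n^{-1/2}$ each $\hat c_j$ has error at most $3\eta$ and the estimate of $w$ has error at most $\eta$. The resulting estimate $\hat\Phi$ then has error at most $4\eta\le4\varepsilon p^*$. Therefore
$$LB=(1-3\varepsilon)\,n\,(\hat\Phi-4\eta)\in\big[(1-1/e-54\varepsilon)\,OPT,\ OPT\big].$$

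The expected number of RR sets is $(B+3)\theta_0=O(\Lambda^ak/\log n)$, and $\Lambda^a=O_\varepsilon((n/k)^a)$. Once the pools are indexed by node, evaluating (3) for one set in pool 0 follows at most $2^B=n^{o(1)}$ branches, each with $n^{o(1)}$ expected work. The total work is $n^{1+o(1)}$. □
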